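# The Price of an Unknown Generator in Push-Based AoII Sampling of Continuous Time Markov Chains over Fast Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Age of incorrect information (AoII) measures how long a remote monitor has been wrong about a source. For a continuous time Markov chain (CTMC), optimal sampling policies are computed from the generator. We determine what knowledge of the generator is worth, up to universal constants, when the channel is at least as fast as the source. The source has at most $N$ states and holding rates at most $\sigma$. Each transmission costs $c$, and the preemptive exponential channel has rate $\mu\in[\sigma,\infty]$. Let $M=\max\{16,\min\{N,\sigma\sqrt c\}\}$. We give a deterministic push-based policy that uses only $(N,\sigma,\mu,c)$. For every such source and every horizon, its expected AoII plus sampling cost is $O(\sqrt{\log M/\log\log M})$ times the sum of the optimal cost and $c+\mu^{-2}$. No policy that lacks the generator attains a smaller order uniformly over sources and horizons, even with randomization. We also determine, up to constants, the tradeoff between the loss in AoII and the loss in sampling cost. For instantaneous delivery, the same factor is the worst-case gap between causal and clairvoyant sampling.

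## I. Introduction

In remote estimation, a sensor tracks an information source on behalf of a monitor and pays for every update. Age of incorrect information (AoII) [1] charges the system for the time elapsed since the estimate was last correct. It is reset when an update arrives, and also when the source returns to the estimate by itself. A good estimate is therefore a state that the source revisits often, even if it spends little time there. Which states have this property depends on the source dynamics.

Cosandal, Akar and Ulukus [2] modeled AoII for push- and pull-based sampling of a CTMC, and named sources with unknown dynamics as a direction for future work. In [3], they showed that the optimal push-based policy uses $N(N-1)$ thresholds, which are computed from the generator. Recent work on push-based policies includes [4], and pull-based estimation of general Markov sources is studied in [5], [6]. For an unknown source, Kriouile and Assaad [7] obtain logarithmic regret in a pull-based, discrete time model with a symmetric source and one unknown parameter. To the best of our knowledge, no earlier result bounds the multiplicative loss from an unknown generator uniformly over general chains and horizons. Such a bound must cover horizons far too short for estimating the generator.

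We use competitive analysis, which has been applied to age of information in, e.g., [8]. Two of our ingredients are classical: counting phases in which every fixed action is expensive [9], and keeping an action until its cost exhausts a budget [10]. Comparison with an online algorithm that knows a Markov chain appears in Markov paging [11], and metrical task systems with Markov requests are studied in [12]. Our converse uses the truncated second moment method of detection theory [13]. The new ingredient is a property of return times. If two states are both revisited often during a short window, then with high probability the chain moves quickly between them. Neither is then likely to become a bad estimate while the other remains good.

Our contributions, all for channels with $\mu\ge\sigma$, are the following. i) We give a policy that never estimates the generator and has competitive ratio $O(\sqrt{\log M/\log\log M})$, with no assumption of symmetry, reversibility or fast mixing. ii) We prove a matching converse over finite horizons. More generally, losing factors $\alpha\ge2$ in AoII and $\beta\ge1$ in sampling cost, both relative to the optimal total cost, is possible exactly when $\alpha\beta\log\alpha\gtrsim\log M$, up to constants. iii) For instantaneous delivery, we obtain a tight comparison with clairvoyant sampling, and show that the guarantees fail for non-Markov sources and for pull-based sampling. The constants are large and not optimized.

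## II. Preliminaries

Let $X(t)$ be a right-continuous irreducible CTMC on a finite set with at least two states. Write $\mathbb P_u$ for its law started at $u$, and $H_v=\inf\{t\ge0:X(t)=v\}$. Logarithms are natural, and all constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are universal.

For a set of states $U$, a *gap* of $U$ in $[s,t]$ is a maximal subinterval on which $X\notin U$. Let $G_U(s,t)$ be half the sum of the squared gap lengths, and write $G_u=G_{\{u\}}$. Thus $G_u(s,t)$ is the area under the AoII curve of the constant estimate $u$, with the age restarted at $s$.

The quantity $G_U$ cannot decrease when the interval grows or when $U$ shrinks. If disjoint subintervals of $[s,t]$ contain no visit to $U$ and have lengths $g_k$, then
$$\sum_k g_k^2\le 2G_U(s,t).\tag{1}$$

The first lemma compares one state with a whole set of states at once.

**Lemma 1.** *Let $U\neq\emptyset$, $\delta>0$ and $p\in(0,1]$. Suppose $\mathbb P_u(H_v\le\delta)\ge p$ for all $u\in U$. Then, for every initial state and every stopping time $\zeta$ of finite mean,*
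$$\mathbb E\,G_v(0,\zeta)\le \frac{6}{p^2}\Big(\delta\,\mathbb E\zeta+2\,\mathbb E\,G_U(0,\zeta)\Big).$$

*Proof.* Let $t_0=0$ and let $t_1$ be the first time in $U$. For $k\ge1$, let $t_{k+1}$ be the first time in $U$ at or after $t_k+\delta$. Put $\ell_k=(t_{k+1}\wedge\zeta)-(t_k\wedge\zeta)$. Each of these intervals consists of a part of length at most $\delta$ and a part with no visit to $U$. By (1),
$$\sum_k\ell_k^2\le2\delta\zeta+4G_U(0,\zeta).\tag{2}$$

Let $F_k$ be the event that $v$ is not visited in $[t_k,t_k+\delta]$. Define $D_0=0$ and $D_{k+1}=\ell_k+D_k\mathbf 1_{F_k}$. If $t_k\le\zeta$, the age of the constant estimate $v$ at $t_k$ is at most $D_k$, by induction. Hence
$$G_v(0,\zeta)\le\sum_k\big(D_k\ell_k+\ell_k^2/2\big)\le\sum_k\big(D_k^2/2+\ell_k^2\big).$$

The variable $D_k$ is determined at time $t_k$, and for $k\ge1$ the conditional probability of $F_k$ is at most $1-p$. Thus $\|D_{k+1}\|_2\le\|\ell_k\|_2+\sqrt{1-p}\,\|D_k\|_2$. Young's convolution inequality and $1-\sqrt{1-p}\ge p/2$ give $\sum_k\mathbb ED_k^2\le4p^{-2}\sum_k\mathbb E\ell_k^2$. Therefore $\mathbb EG_v(0,\zeta)\le3p^{-2}\sum_k\mathbb E\ell_k^2$, and (2) completes the proof. ∎

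**Lemma 2.** *For $a>0$, let $\tau_v$ be the first $t$ with $G_v(0,t)=a$, and let $\theta_v=\mathbb E_v\tau_v$. Then $\theta_v<\infty$ and $\mathbb P_v(\tau_v>\theta_v/2)\ge1/4$.*

*Proof.* From any state, a gap of length $\sqrt{2a}$ occurs within a fixed time with probability bounded away from zero. Hence $\theta_v<\infty$. Also $\theta_v\ge\sqrt{2a}$, since $G_v(0,t)\le t^2/2$.

On $\{\tau_v>t\}$, within a further time $\sqrt{2a}$ either $\tau_v$ occurs or the chain visits $v$. The expected remaining time is therefore at most $\sqrt{2a}+\theta_v\le2\theta_v$. So $\theta_v\le t+2\theta_v\mathbb P_v(\tau_v>t)$, and we take $t=\theta_v/2$. ∎

We also use the Chernoff bounds [14]. If $\Sigma$ is a sum of independent variables with values in $[0,w]$, then
$$\mathbb P(\Sigma\ge x)\le(e\bar m/x)^{x/w}\quad\text{if }\mathbb E\Sigma\le \bar m\le x,\tag{3}$$
$$\mathbb P(\Sigma\le \bar m/2)\le e^{-\bar m/(8w)}\quad\text{if }\mathbb E\Sigma\ge \bar m.\tag{4}$$

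## III. System Model

We use the push-based model of [2], [3]. The generator $\boldsymbol Q$ belongs to the class $\mathcal Q$ of irreducible generators on at least two of the states $\{1,\dots,N\}$, with all holding rates at most $\sigma$.

The sensor observes $X(t)$ and may start transmitting the current state at any time. The service time is exponential with rate $\mu$, and the packet is preempted if the source changes first. Feedback is instantaneous. The estimate $\hat X(t)$ is the last delivered value, $\hat X(0)=X(0)$, and
$$\mathrm{AoII}(t)=t-\sup\{s\le t:X(s)=\hat X(s)\}.$$

**Throughout, we assume $\sigma\le\mu\le\infty$.** Every packet is then delivered with probability at least $1/2$. The case $\mu=\infty$ means instantaneous delivery and allows any finite irreducible chain. For finite $\mu$, we represent the channel by a rate-$\mu$ Poisson process of *ticks*, independent of the source. A tick delivers the packet in service, if there is one.

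Let $A_T=\int_0^T\mathrm{AoII}(t)\,dt$. Let $R_T$ count the transmissions started in $[0,T]$, and let $S_T\le R_T$ count the changes of $\hat X$. For a price $c>0$ per sample, the cost is
$$J_T=\mathbb E[A_T+cR_T].$$

Let $J_T^*$ be its infimum over all causal policies that know $\boldsymbol Q$ and $T$. We call these policies *informed*; they include the threshold policies of [2], [3]. An *agnostic* policy may depend on $(N,\sigma,\mu,c)$ but not on $\boldsymbol Q$. Define
$$b=c+\mu^{-2},\qquad M=\max\{16,\min\{N,\sigma\sqrt c\}\},\qquad \rho=\sqrt{\frac{\log M}{\log\log M}}.$$
For $r\ge1$, a policy is *$r$-competitive* if $J_T\le r(J_T^*+b)$ for all $\boldsymbol Q\in\mathcal Q$, all initial states and all $T$.

Finally, the *clairvoyant cost* $O_T$ is the infimum of $A_T+bS_T$ over all piecewise constant estimate paths, chosen with knowledge of the whole source path.

## IV. Analytical Method

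We first state the main results.

**Theorem 1.** *There is a universal constant $C$ with the following property. Let $\sigma\le\mu\le\infty$, $\alpha\ge2$ and $\beta=1+\frac{\log M}{\alpha\log\alpha}$. There is a deterministic agnostic policy such that, for all $\boldsymbol Q\in\mathcal Q$, all initial states and all $T$,*
$$\mathbb EA_T\le C\alpha(J_T^*+b),\qquad c\,\mathbb ER_T\le C\beta(J_T^*+b).$$
*Both bounds also hold with $\mathbb EO_T$ in place of $J_T^*$.*

**Theorem 2.** *There is a universal constant $\gamma>0$ with the following property. Let $\sigma\le\mu\le\infty$, $\alpha\ge2$ and $\beta\ge1$. Suppose an agnostic policy, which may be randomized and may know $T$, satisfies*
$$\mathbb EA_T\le\alpha(J_T^*+b\sqrt N),\qquad c\,\mathbb ER_T\le\beta(J_T^*+b\sqrt N)$$
*for all $\boldsymbol Q\in\mathcal Q$, all initial states and all $T$. Then $\alpha\beta\log\alpha\ge\gamma\log M$.*

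The converse allows an additive term $\sqrt N$ times larger than the one that Theorem 1 needs.

**Corollary 1.** *For $\sigma\le\mu\le\infty$, the optimal competitive ratio of agnostic policies is $\Theta(\rho)$, with or without randomization.*

*Proof.* In Theorem 1 take $\alpha=\max\{2,\rho\}$. Since $\rho\ge(\log M)^{1/4}$, we get $\beta\le1+4\rho$. Conversely, an $r$-competitive policy satisfies the hypothesis of Theorem 2 with $\alpha=\beta=\max\{2,r\}$. Then $\alpha^2\log\alpha\ge\gamma\log M$, which gives $r=\Omega(\rho)$. ∎

Subsections A–C prove Theorem 1, and Subsection D proves Theorem 2.

### A. Push-Based Sampling Without the Generator

Set
$$K=\alpha^{1/6},\qquad n=2^{17}\Big(1+\frac{\log M}{\log K}\Big),\qquad L=\sqrt{nb},\qquad \nu=\lceil n/\alpha\rceil.$$
We may assume $K\ge2^{17}$, since raising $\alpha$ to a universal constant only changes $C$. Note that $\nu=O(\beta)$.

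The policy works in consecutive *rounds*. With time measured from the start of a round, each round has two stages.

1. **Listen** during $[0,L]$. Place *marks* at the times $iL/\nu$, $i=0,\dots,\nu$. Let $\Delta_u(t)$ be the time since the last visit to $u$ in $[0,t]$, or $t$ if there was none. The *score* $s_u$ is the smallest $\delta\ge0$ for which $\{t\in[0,L]:\Delta_u(t)>\delta\}$ has measure at most $L/32$. The *leader* $v$ is a visited state of smallest score, with ties broken by index.

2. **Hold** from time $L$. Let $H$ be the first time at or after $L$ with $X=v$. If $H>L+\sqrt{2\alpha b}$, the round *times out* and ends at $\tau=L+\sqrt{2\alpha b}$. Otherwise it ends at the first $\tau$ with $G_v(H,\tau)=\alpha b$.

A mark is *pending* from its occurrence until the first instant, possibly the mark itself, at which $X=\hat X$. The sensor starts a transmission whenever the channel is idle, $X\ne\hat X$, and one of the following holds: a mark is pending, or the round is in its hold stage and $X=v$.

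The score is a quantile so that one long gap, such as the wait for the first visit, cannot hide a good state. Unvisited states have the largest possible score, so $s_v\le s_u$ for all $u$.

The round boundaries are stopping times of the source alone. Let $W\le1+T/L$ be the number of rounds started in $[0,T]$. We bound the cost of the policy from above, and the benchmarks from below, in terms of $\mathbb EW$.

### B. Cost of the Policy

**Lemma 3.** *The policy satisfies $\mathbb EA_T=O(\alpha b)\,\mathbb EW$ and $\mathbb ER_T\le2(\nu+2)\,\mathbb EW$.*

*Proof.* A delivered packet that was started while a mark was pending clears that mark. Any other delivered packet carries the leader and is the last packet started in its round. So at most $(\nu+2)W$ of the packets started by time $T$ are delivered. Each packet is delivered with conditional probability at least $1/2$, which proves the second bound.

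The marks cut each round into $\nu$ listening slots and one hold stage. Define the *local area* of such a piece as its AoII area with the age restarted at its beginning. Let $e_j$ be the time from mark $j$ to the next tick, with $e_j=0$ if $\mu=\infty$. A mismatch in progress at mark $j$ ends within time $e_j$.

Suppose marks $j_1,\dots,j_{r-1}$ cut a mismatch interval into lengths $l_1,\dots,l_r$. Its area is
$$\frac12\sum_i l_i^2+\sum_{i<r}l_i(l_{i+1}+\dots+l_r)\le\sum_i l_i^2+\frac12\sum_{i<r}e_{j_i}^2.$$
Thus $A_T$ is at most twice the sum of the local areas plus $\frac12\sum_je_j^2$, summed over the first $W$ rounds. Whether a round starts by time $T$ is known at its start. It therefore suffices to bound the conditional expected contribution of one round.

*Slots.* Their local areas total at most $L^2/(2\nu)\le\alpha b/2$.

*Marks.* They contribute $(\nu+1)\mu^{-2}$ in expectation. For finite $\mu$ we have $\nu=O(\log M)$ and $M\le16\mu\sqrt b\le16\mu^2b$. So this contribution is $O(b)$.

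*Hold stage.* Let $\lambda$ be the first tick after $L$ at which $X=v$, with $\lambda=H$ if $\mu=\infty$. If $\lambda<\tau$, then $\hat X=v$ on $[\lambda,\tau)$, and the local area there is at most $G_v(L,\tau)\le2\alpha b$.

The time spent in $v$ between $L$ and $\lambda$ is exponential with rate $\mu$. Each sojourn in $v$ contains a tick with probability at least $1/2$. Hence the number of gaps of $v$ before $\lambda$ is stochastically at most geometric with mean $2$. Each gap inside the hold stage has length at most $\sqrt{2\alpha b}$. It follows that $\mathbb E(\lambda\wedge\tau-L)^2=O(\mu^{-2}+\alpha b)=O(\alpha b)$, which bounds the rest of the local area. ∎

### C. Cost of the Benchmarks

Call a round *costly* if $G_u(0,\tau)\ge b$ for every state $u$. The main step is the following.

**Proposition 1.** *From every starting state, a round is costly with probability at least $1/5$.*

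For its proof, rescale time so that $b=1$ and $L^2=n$. Put
$$\delta_0=32/L,\qquad \varepsilon=K^{-n/2^{15}}=(KM)^{-4},$$
$$U_v(\delta)=\{u:\mathbb P_u(H_v\le4\delta)\ge1/K\}.$$
Note that $v\in U_v(\delta)$ and $\delta_0<1/8$. By Markov's inequality on $[0,L]$,
$$G_u(0,L)\le1\ \Longrightarrow\ s_u\le\delta_0.\tag{5}$$

The next lemma says that a state which stays good for a long time already has a small score.

**Lemma 4.** *For each $u$, outside an event of probability at most $2\varepsilon\,\mathbb P(H_u\le L)$, the following holds for all $\delta\in(0,\delta_0]$:*
$$G_u(0,K^3/\delta)\le1\ \Longrightarrow\ s_u\le\delta.$$

*Proof.* Fix $\delta$, and put $h=\delta/2$ and $w=256/L$. Let $t_1=H_u$, and let $t_{k+1}$ be the first visit to $u$ at or after $t_k+h$. Define
$$g_k=t_{k+1}-t_k-h,\qquad Y_k=\min\{g_k,w\}\mathbf 1\{g_k>h\}.$$
The $Y_k$ are i.i.d. and independent of $t_1$. Since $K^3/\delta\ge L$, the premise implies $G_u(0,L)\le1$, which in turn implies $t_1\le L$.

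*Case 1: $\mathbb EY_1\le h/K$.* Consider the event $\{G_u(0,L)\le1,\ s_u>\delta\}$. Every $t\le L$ with $\Delta_u(t)>2h$ lies in $[0,t_1)$, or in an interval $[t_k+h,t_{k+1})$ with $g_k>h$ and $k\le2L/h$.

Intersect these intervals with $[0,L]$. Their total length exceeds $L/32$. By (1), those longer than $w$ have total length at most $2/w=L/128$. The others have total length at most $w+\sum_{k\le2L/h}Y_k$, and $w\le L/128$. Hence $\sum_{k\le2L/h}Y_k\ge L/64$, while this sum has mean at most $2L/K$. By (3) and $128e\le\sqrt K$, the event has probability at most
$$(128e/K)^{n/2^{14}}\,\mathbb P(t_1\le L)\le\varepsilon\,\mathbb P(t_1\le L).$$

*Case 2: $\mathbb EY_1>h/K$.* Consider the event $\{G_u(0,t)\le1\}$ with $t=K^3/\delta$, and let $m=\lceil K^2/h^2\rceil$. If $t_{m+1}>t$, then (1) and the Cauchy–Schwarz inequality give
$$t\le mh+\sqrt{2(m+1)}\le3K^2/h<t,$$
a contradiction. So $t_{m+1}\le t$, and $\sum_{k\le m}Y_k\le\sum_{k\le m}g_k^2/h\le2/h$. This sum has mean at least $K/h$. By (4) and $hw\le2^{12}/n$, the event has probability at most
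$$e^{-Kn/2^{15}}\,\mathbb P(t_1\le L)\le\varepsilon\,\mathbb P(t_1\le L).$$

Within each case, the events considered are nested as $\delta$ varies. Their union over all $\delta$ belonging to that case therefore obeys the same bound. ∎

The following lemma says that two states with small scores are close to each other in the chain. In it, $v$ denotes an arbitrary fixed state.

**Lemma 5.** *For each $u\ne v$, outside an event of probability at most $\varepsilon\,\mathbb P(H_u\le L,H_v\le L)$, the following holds for all $\delta\in(0,\delta_0]$:*
$$\max\{s_u,s_v\}\le\delta\ \Longrightarrow\ u\in U_v(\delta).$$

*Proof.* Fix $\delta$ with $u\notin U_v(\delta)$. Take $m=\lfloor L/(4\delta)\rfloor\ge n/256$ consecutive blocks of length $4\delta$ in $[0,L]$. A block *succeeds* if $u$ is visited in its first half and $v$ in its second half. By the strong Markov property at the first visit to $u$ in the block, each block succeeds with conditional probability less than $1/K$.

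A half-block without $u$ contains a set of measure $\delta$ on which $\Delta_u>\delta$, and likewise for $v$. So if both scores are at most $\delta$, at most $L/(16\delta)\le m/2$ blocks fail.

A first success requires that both states are visited by time $L$. Given the history up to that success, the probability of at least $m/2-1\ge m/4$ further successes is at most $2^mK^{-m/4}\le K^{-m/8}\le\varepsilon$. The events $\{\max\{s_u,s_v\}\le\delta\}$ are nested, so the bound also holds for their union over all such $\delta$. ∎

*Proof of Proposition 1.* Let $\mathcal G$ be the event that no exception of Lemmas 4 and 5 occurs. Let $V$ be the number of distinct states visited in $[0,L]$. Summing over states and pairs gives $\mathbb P(\mathcal G^c)\le3\varepsilon\,\mathbb EV^2$.

If $N\le M$, then $V\le M$. Otherwise $\sigma\sqrt c\le M$, and $b=1$ gives $\sigma\le\sigma\sqrt c+\sigma/\mu\le M+1$. Then $V-1$ is stochastically at most a Poisson variable of mean $(M+1)\sqrt n$. In both cases $\mathbb EV^2\le4M^2n$. Since $n\le KM$, we obtain $\mathbb P(\mathcal G^c)\le1/K$.

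Let $v$ be the leader, which is determined at time $L$. Take $\theta_v$ from Lemma 2 with $a=\alpha$, and set
$$\delta_v=\min\{\delta_0,2K^3/\theta_v\},\qquad U^0=U_v(\delta_0),\qquad U^1=U_v(\delta_v).$$
Let $E_0$ be the event that the round times out. Let $E_1$ be the event that it does not and that $\tau-H>\theta_v/2$. Lemma 2 and the strong Markov property at $H$ give $\mathbb P(E_0\cup E_1)\ge1/4$.

Suppose $\mathcal G$ holds and the round is not costly, so that $G_u(0,\tau)<1$ for some $u$. By (5), $s_v\le s_u\le\delta_0$, and Lemma 5 gives $u\in U^0$. On $E_1$ we also have $s_v\le s_u\le\delta_v$. Indeed, either $\delta_v=\delta_0$, or $\tau>K^3/\delta_v$ and Lemma 4 applies. So on $E_1$, Lemma 5 gives $u\in U^1$.

Consequently, on $\mathcal G\cap(E_0\cup E_1)$ the round is costly unless one of the following events occurs:
$$B_0=E_0\cap\{G_{U^0}(L,\tau)<1\},\qquad B_1=E_0^c\cap\{G_{U^1}(H,\tau)<1\}.$$

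For $B_0$, restart the chain at $L$. Stop it after time $\sqrt{2\alpha}$ or when $G_{U^0}$ reaches $1$, whichever is first. On $B_0$, the stopped value of $G_v$ equals $\alpha=K^6$. Lemma 1 and Markov's inequality give
$$\mathbb P(B_0)\le6K^2\big(4\delta_0\sqrt{2\alpha}+2\big)/\alpha\le6/K.$$

For $B_1$, restart the chain at $H$. Stop it when $G_v$ reaches $\alpha$ or $G_{U^1}$ reaches $1$. This takes expected time at most $\theta_v$, and on $B_1$ the stopped value of $G_v$ is again $\alpha$. Since $\delta_v\theta_v\le2K^3$,
$$\mathbb P(B_1)\le6K^2(8K^3+2)/\alpha\le49/K.$$

The round is therefore costly with probability at least $1/4-56/K\ge1/5$. ∎

We now return to the original time units and relate the two benchmarks.

**Lemma 6.** $\mathbb EO_T\le7J_T^*+b$.

*Proof.* For $\mu=\infty$, this follows from $b=c$ and $S_T\le R_T$. Otherwise, fix any informed policy and let $z(t)=\mathbb P(X(t)\ne\hat X(t))$. An interval of length $1/(2\mu)$ contains neither a jump nor a tick with conditional probability at least $1/e$. Hence $z(t)\le2e\mu\,\mathbb E\,\mathrm{AoII}(t+1/(2\mu))$.

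The estimate changes only at ticks that occur during a mismatch, so
$$\mathbb ES_T\le\mu\int_0^Tz(t)\,dt\le2e\mu^2\,\mathbb EA_T+\tfrac12.$$
Thus $\mathbb EO_T\le\mathbb E[A_T+cR_T+\mu^{-2}S_T]\le(1+2e)J_T+b$. Take the infimum over policies. ∎

*Proof of Theorem 1.* In a costly round, every estimate path either changes or accumulates area at least $b$. By Proposition 1, the expected number of costly rounds among the first $W$ is at least $\mathbb EW/5$. All of these rounds except the last lie in $[0,T]$. With Lemma 6, this gives
$$b\,\mathbb EW\le5(\mathbb EO_T+b)\le5(7J_T^*+2b).$$
The theorem follows from Lemma 3, $c\le b$ and $\nu=O(\beta)$. ∎

### D. Converse

We hide one frequently visited state among many decoys. By the time it can be identified, the source has moved on to a new group of states.

*Proof of Theorem 2.* Rescale time so that $c=1$. In this subsection, redefine
$$M_0=\lfloor\sqrt M\rfloor,\quad K=40000\alpha,\quad n=\frac{\log M_0}{4\log K},\quad \delta=n^{-1/2},\quad L=n^{1/2}.$$
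Note that $\log M\le3\log M_0$. If $n<K$, then $\log M=O(\alpha\log\alpha)$ and we are done. So assume $n\ge K$. Then $M>16$, which gives $N\ge M$, $\mu\ge\sigma\ge M$ and $b\le2$.

*The source.* Take $m=\lfloor N/M_0\rfloor\ge\sqrt N/2$ classes of $M_0$ states each. In every class, choose one state as its *hub*, uniformly and independently.

Each state of the current class has a Poisson clock, and the source moves to that state when its clock rings. The hub's clock has rate $1/\delta$ and the others have rate $1/(K\delta)$. A further clock of rate $1/L$ moves the source to the first state of the next class, cyclically. The source starts at the first state of class 1, and the horizon is $T=(2m+1)L$.

The holding rates are at most $(M_0+1)\sqrt n\le M\le\sigma$. So every choice of hubs gives a generator in $\mathcal Q$.

*An informed policy.* Transmit whenever $X$ is a hub and $\hat X\ne X$. At most one packet is delivered per class sojourn, so $\mathbb ER_T\le2(1+T/L)=4m+4$.

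In any interval of length $2\delta$, a hub clock rings during the first half with conditional probability $1-1/e$. The system is then in sync within time $\delta$ with probability at least $(1-1/e)/2$. The product exceeds $1/6$, so $\mathbb E\,\mathrm{AoII}(t)\le12\delta$ and $\mathbb EA_T\le12(2m+1)$. Therefore
$$J_T^*+b\sqrt N\le50m.\tag{6}$$

*The hub cannot be detected in time $L$.* Consider the clocks of one class over a time $L$. Let $\mathbb P_0$ be their law when all rates equal $1/(K\delta)$, and let $\bar{\mathbb P}$ be their law with a uniformly random hub. If clock $j$ rings $Z_j$ times, then
$$\frac{d\bar{\mathbb P}}{d\mathbb P_0}=\frac1{M_0}\sum_j\Lambda_j,\qquad\Lambda_j=K^{Z_j}e^{-(n-n/K)}.$$

Let $\Lambda'=M_0^{-1}\sum_j\Lambda_j\mathbf 1\{Z_j\le2n\}$. Under $\mathbb P_0$, the terms of this sum are independent, have mean at most $1$, and are bounded by $K^{2n}=\sqrt{M_0}$. Hence $\mathrm{Var}_0\Lambda'\le M_0^{-1/2}$. Also $1-\mathbb E_0\Lambda'=\mathbb P(\mathrm{Poisson}(n)>2n)\le1/n$. It follows that
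$$\|\bar{\mathbb P}-\mathbb P_0\|_{\mathrm{TV}}\le\mathbb E_0|1-\Lambda'|\le1/n+M_0^{-1/4}\le1/12.\tag{7}$$

*Cost of an agnostic policy.* Call the first sojourn in a class *usable* if it starts by time $2mL$ and lasts at least $L$. Its start time has mean at most $mL$ and is independent of its duration. So the expected number of usable sojourns is at least $m/(2e)$.

Condition on all class change times and on the history before a usable sojourn. The hub of that class is still uniform. In the first $L$ time units of the sojourn, take $B=\lfloor n/K\rfloor\ge n/(2K)$ blocks of length $K\delta$. Call a block *bad* if the clock of the estimate held at its start does not ring in it, and another clock rings in its first half. An estimate outside the class has no ringing clock.

Under $\mathbb P_0$, each block is bad with conditional probability at least $e^{-1}(1-e^{-(M_0-1)/2})\ge1/3$. The ticks and the policy's randomness are independent of the clocks. By (7), the expected number of bad blocks under $\bar{\mathbb P}$ is at least $B/4$.

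In a bad block, either the estimate changes or it is wrong throughout the second half. The latter costs area at least $K^2/(8n)$. Averaging over the hubs,
$$\mathbb ES_T+\frac{8n}{K^2}\,\mathbb EA_T\ge\frac m{2e}\cdot\frac n{8K}\ge\frac{mn}{44K}.$$

By the hypothesis and (6), $\mathbb EA_T\le50\alpha m$ and $\mathbb ES_T\le50\beta m$. Since $400\alpha/K=1/100$, we get $50\beta\ge(\frac1{44}-\frac1{100})\frac nK$. Thus
$$\beta\ge\frac{n}{4000K}=\Omega\Big(\frac{\log M}{\alpha\log\alpha}\Big).\qquad∎$$

## V. Further Results

In this section $\mu=\infty$, and time is scaled so that $c=1$.

### A. Clairvoyant Sampling

Theorem 2 uses a finite horizon. Against the clairvoyant cost, the factor $\rho$ obtained from Theorem 1 is necessary even in the long run, and even when the generator is known.

**Proposition 2.** *Some $\boldsymbol Q\in\mathcal Q$ satisfies $\liminf_{T\to\infty}J_T^*/\mathbb EO_T=\Omega(\rho)$.*

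*Proof.* Since $J_T^*\ge\mathbb EO_T$, we may assume that $M$ is large. Use a single class of $\lfloor\sqrt M\rfloor$ states, all with clocks of rate $1$. The bad block argument with unit blocks gives $\mathbb E[S_T+8A_T]\ge\lfloor T\rfloor/3$ for every causal policy. So $J_T^*\ge\lfloor T\rfloor/24$.

Let $n=\lfloor\rho^2/10\rfloor$. Divide time into epochs of length $\sqrt n$, each made of $n$ equal cells. A given clock rings in every cell of an epoch with probability at least $(2\sqrt n)^{-n}\ge M^{-1/10}$. Hence some clock does so with probability at least $1-1/n$.

The clairvoyant sensor synchronizes at the start of each epoch, and sends such a state at its first visit. The AoII then stays at most $2/\sqrt n$, so the epoch costs at most $4$. If there is no such state, the epoch costs at most $1+n/2$. Therefore $\mathbb EO_T\le6\lceil T/\sqrt n\rceil$. ∎

### B. Non-Markov Sources

For Markov sources of any speed, Theorem 1 gives a deterministic ratio $O(\sqrt{\log N/\log\log N})$ against the clairvoyant cost, for $N\ge16$. An adaptation of the argument for uniform task systems [9] shows that the Markov property is essential.

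**Proposition 3.** *On arbitrary piecewise constant paths with $N$ states, the ratio to the clairvoyant cost is $\Omega(\log N)$ for every randomized policy and $\Omega(N)$ for every deterministic policy, whatever additive constant is allowed.*

*Proof.* Repeat the following phase, which begins with all states *live*. In each of $N-1$ steps, remove a uniformly random live state. Then, for two time units, let the source cycle through the live states with period at most $1/N$. Holding the last live state costs $O(1)$ per phase.

Suppose $j$ states are live before a step. With probability at least $1/j$, the policy's estimate is not live after the removal, and the step costs it at least $1$. A phase thus costs at least $\sum_{j=2}^N1/j$ in expectation. Against a deterministic policy, remove its estimate whenever it is live. A phase then costs at least $N-1$. ∎

### C. Pull-Based Sampling

In the pull-based model, request times depend only on the samples received and on the monitor's own randomness. Let $J_T^{\mathrm{pull}}$ be the optimal informed cost in this model.

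**Proposition 4.** *Even for $N=2$, there are no finite $r,B\ge1$ for which an agnostic pull-based policy satisfies $J_T\le rJ_T^{\mathrm{pull}}+B$ for all $\boldsymbol Q\in\mathcal Q$ and all $T$.*

*Proof.* Let the source flip at rate $\lambda$. Let $k$ be the number of requests the policy makes in $[0,T]$ when every reply equals the initial state. We have $J_T\ge e^{-\lambda T}\mathbb Ek$, and $J_T^{\mathrm{pull}}\to0$ as $\lambda\to0$. Hence $\mathbb Ek\le B$. With probability at least $1/2$, this schedule therefore has a request-free interval of length $T/(3B)$.

Now take $\lambda=1/T$ with $T$ large. With probability $1/(6eB)$, the source flips exactly once in $[0,T]$ and does so in the first half of that interval. Thus $J_T=\Omega(T^2/B^3)$. Requests with period $T^{1/3}$ cost only $O(T^{2/3})$, which gives a contradiction as $T\to\infty$. ∎

## VI. Conclusions and Future Work

When the channel is at least as fast as the source, the worst-case price of not knowing the generator in push-based AoII sampling is $\Theta(\sqrt{\log M/\log\log M})$. It is attained by a policy that listens briefly, selects a frequently revisited state, and keeps it until an AoII budget is spent. The price is bounded independently of the number of states whenever $\sigma\sqrt c$ is bounded.

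The results identify growth rates, and a version with practical constants remains to be found. They do not cover sources faster than the channel, for which the cost of delivering a state depends strongly on its unknown holding rate. Delayed feedback and nonlinear age penalties are also outside their scope.
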